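\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of Local Convergence for Distributed Optimal Frequency Control on a Nonlinear Network-Preserving Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Wang, Liu, Pang, Low and Mei for distributed optimal frequency control. The hypotheses are theirs: strongly convex costs, connected communication, incrementally passive exciters and uncontrolled governors, and a potential energy whose Hessian is positive definite at the equilibrium. We correct one sign in their reactive power balance, without which the theorem is false. Every trajectory that starts near the equilibrium then converges to a single equilibrium with nominal frequency and optimal dispatch, whether or not capacity limits are active. The proof has three features: i) no invariance principle is used; ii) no Lagrangian or switching analysis is needed; iii) no uniqueness or continuous dependence of solutions is required. After the energy balance, one integration by parts finds an equilibrium in the closure of the orbit, and the same energy balance forces convergence to it.
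\end{abstract}

\section{Introduction}

Distributed optimal frequency control restores the nominal frequency and solves the economic dispatch problem in one feedback loop. A common design couples the power network to a primal-dual algorithm. Both parts are passive, so an energy function is at hand. Its derivative, however, is only semidefinite, and the equilibria need not be isolated. Further work is therefore needed to pass from decay of energy to convergence of the state.

Earlier analyses fall into two groups, according to the regularity of the closed loop. For smooth loops, a shifted energy function is combined with LaSalle's principle \cite{Trip,Unifying,Structure,Kasis}, or is made strict by adding cross terms \cite{Weitenberg}. The closest result of this kind is \cite{Structure}. It treats a network-preserving model with constant excitation, a communication tree and no capacity limits. In the second group, inequality constraints are enforced by projected multipliers, and the vector field is discontinuous \cite{Feijer}. The classical principle then does not apply. In \cite{Cherukuri}, existence, uniqueness, continuous dependence and invariance of limit sets are established first, and an invariance principle for Carath\'eodory systems is then invoked. A principle for nonpathological Lyapunov functions is used in \cite{PartII}.

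The main result of Wang et al.\ \cite[Theorem 3]{Wang} combines projected multipliers with nonlinear power flows, excitation dynamics and partial control coverage. The only proof we know is the one given there. It uses a saddle function, index sets for the projections, LaSalle's principle and a separation argument for limit points. Two of its steps need more work. The principle it cites is for locally Lipschitz fields. Also, the energy derivative vanishes at some states that are not equilibria (Remark~\ref{rem:zero}), so an invariant set has still to be identified. Completing that proof along known lines means adding the theory of \cite{Cherukuri} to it.

In this paper, the invariance argument is removed altogether. We observe that the energy balance bounds the $L^2$ norm of a signal $y$ whose derivative contains no projection. One integration by parts then shows that $\dot y$ is small on average. This yields one equilibrium in the closure of the orbit, and one is enough. The proof has the following features.
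\begin{enumerate}
\item \emph{Scope:} It gives the full local statement of \cite[Theorem 3]{Wang} under the same assumptions A1--A4, C1 and C2, with the sign correction of Remark~\ref{rem:sign}. Active limits, non-unique multipliers and semidefinite storage functions are all covered.
\item \emph{Tools:} It uses calculus and compactness. No stability theorem is quoted.
\item \emph{Projections:} They enter through one complementarity relation. Switching times are never examined.
\item \emph{Solutions:} It follows a single trajectory and does not need uniqueness or continuous dependence.
\end{enumerate}

Several ingredients are borrowed. The energy function is that of \cite{Wang}, which builds on the shifted energies of \cite{Trip,Bregman,Unifying}. The cancellation in its derivative is the port-Hamiltonian structure of \cite{Unifying,Structure}. Re-centering the energy at a limit point is a standard device \cite{Opial,Bhat}, also used in \cite{Cherukuri,Unifying,Wang}. Our integration by parts is the classical one behind Landau-type inequalities \cite{HLP}. It is related to Barbalat's lemma \cite{Khalil} and to the cross terms of \cite{Weitenberg}. Our contribution is the choice of $y$ and the short route that it opens.

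Sections II--IV recall the model, the dispatch problem and the controller. Section V states the optimality and stability results. Section VI applies the argument to a measurement-based variant, under a bound on the power mismatch and with no active capacity limit. Section VII concludes, and the proofs are in the Appendix.

\section{Power System Models}

\subsection{Power Network}
The network is connected and lossless. Its bus set $\N$ consists of controllable generator buses $\N_{CG}$, uncontrollable generator buses $\N_{UG}$ and load buses $\N_L$. Let $\N_G=\N_{CG}\cup\N_{UG}$. Bus $i$ has voltage $V_i\angle\theta_i$ with $V_i>0$, and neighbor set $N_i$. A line with parameter $B_{ij}=B_{ji}$ carries
\begin{align*}
P_{ij}&=B_{ij}V_iV_j\sin(\theta_i-\theta_j),\\
Q_{ij}&=B_{ij}V_i^2-B_{ij}V_iV_j\cos(\theta_i-\theta_j).
\end{align*}

\subsection{Synchronous Generators}
Generator $i\in\N_G$ has rotor angle $\delta_i$, frequency deviation $\omega_i$, transient voltage $E'_{qi}$, mechanical power $P_i^g$ and excitation voltage $E_{fi}$. They obey
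\begin{subequations}\label{gen}
\begin{align}
\dot\delta_i&=\omega_i,\\
M_i\dot\omega_i&=P_i^g-D_i\omega_i-P_{ei},\label{swing}\\
T'_{d0i}\dot E'_{qi}&=E_{fi}-E_{qi},\\
\dot P_i^g&=-P_i^g/T_i+u_i^g,\label{gov}\\
\dot E_{fi}&=h_i(E_{fi},E_{qi}),\label{exc}
\end{align}
\end{subequations}
where $h_i$ is continuous and
\begin{align*}
x'_{di}E_{qi}&=x_{di}E'_{qi}-(x_{di}-x'_{di})V_i\cos(\delta_i-\theta_i),\\
x'_{di}P_{ei}&=E'_{qi}V_i\sin(\delta_i-\theta_i),\\
x'_{di}Q_{ei}&=V_i^2-E'_{qi}V_i\cos(\delta_i-\theta_i).
\end{align*}
The constants $M_i,D_i,T'_{d0i},T_i$ are positive, and $x_{di}>x'_{di}>0$. At load buses we put $P_{ei}=Q_{ei}=0$.

\subsection{Power Balance at the Buses}
For every $i\in\N$,
\begin{subequations}\label{bus}
\begin{align}
\dot\theta_i&=\tilde\omega_i,\\
\tilde D_i\tilde\omega_i&=P_{ei}-p_i-\textstyle\sum_{j\in N_i}P_{ij},\label{active}\\
q_i&=Q_{ei}+\textstyle\sum_{j\in N_i}Q_{ij}.\label{reactive}
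\end{align}
\end{subequations}
Here $\tilde D_i>0$, and $p_i,q_i$ are constants of either sign. Only angle differences matter, so $(\delta,\theta)$ is always taken modulo a common shift.

\begin{remark}\label{rem:sign}
In \cite{Wang}, the sum in \eqref{reactive} is printed with a minus sign. But $Q_{ei}$ and $Q_{ij}$ are both flows out of bus $i$, so they must be added, and $q_i$ is then the reactive injection. The proof in \cite{Wang} itself relies on \eqref{reactive}, through the identity $\nabla_VW_p=0$. Appendix~E shows that the theorem fails with the printed sign.
\end{remark}

\subsection{Communication Network}
\noindent\textbf{A1:} The controllable generators communicate over a connected undirected graph.

We orient its links arbitrarily and write $C$ for its node-link incidence matrix.

\section{Formulation of Optimal Frequency Control}
Let $P=(P_i^g)_{i\in\N_{CG}}$ and $f(P)=\sum_{i\in\N_{CG}}f_i(P_i^g)$. Write the capacity limits $\underline P\le P\le\overline P$ as $GP\le b$, with
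\[
G=\begin{bmatrix}-I\\ I\end{bmatrix},\qquad b=\begin{bmatrix}-\underline P\\ \overline P\end{bmatrix}.
\]
Let $P_i^{g*}$, $i\in\N_{UG}$, be the steady outputs of the uncontrollable generators. The virtual load demands $\hat p=(\hat p_i)_{i\in\N_{CG}}$ are any constants with
\begin{equation}\label{virtual}
\one^T\hat p=\textstyle\sum_{i\in\N}p_i-\sum_{i\in\N_{UG}}P_i^{g*}.
\end{equation}
The dispatch problem is
\begin{equation}\label{SFC}
\min f(P)\quad\text{s.t.}\quad \one^TP=\one^T\hat p,\quad GP\le b.
\end{equation}

\noindent\textbf{A2:} Each $f_i$ is $C^2$, with $0<\alpha_i\le f_i''\le l_i$.

\noindent\textbf{A3:} Problem \eqref{SFC} is feasible.

\section{Controller Design}

\subsection{Controllable Generators}
The controller of \cite{Wang} has a price $\mu_i$ at each controllable generator, one variable $z_{ij}=-z_{ji}$ on each link, and multipliers $\gamma=(\gamma^-,\gamma^+)\ge0$ for the limits. Its input $u_i^g$ cancels the term $-P_i^g/T_i$ in \eqref{gov} and gives
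\begin{subequations}\label{ctrl}
\begin{align}
K_P^{-1}\dot P&=-\omega_c-\nabla f(P)-\mu-G^T\gamma,\label{cP}\\
K_\mu^{-1}\dot\mu&=P-\hat p-CC^T\mu-Cz,\label{cmu}\\
K_z^{-1}\dot z&=C^T\mu,\label{cz}\\
K_\gamma^{-1}\dot\gamma&=[GP-b]^+_\gamma.\label{cg}
\end{align}
\end{subequations}
The gain matrices are positive diagonal, and a subscript $c$ means restriction to $\N_{CG}$. Componentwise, $[a]^+_\gamma$ equals $a$ if $a>0$ or $\gamma>0$, and equals $0$ otherwise. Hence
\begin{equation}\label{comp}
[GP-b]^+_\gamma=GP-b+\nu,\qquad \nu\ge0,\quad \gamma^T\nu=0.
\end{equation}

From now on, a star marks a value at the equilibrium under study. We write $\Delta$ for the deviation from that value, for example $\Delta\nabla f=\nabla f(P)-\nabla f(P^*)$.

\subsection{Uncontrollable Generators}
For $i\in\N_{UG}$, the input $u_i^g$ is a continuous function of $(P_i^g,\omega_i)$.

\noindent\textbf{C1:} There is a positive semidefinite $C^1$ function $S_{\omega_i}$ of $\Delta P_i^g$ such that, along \eqref{gov} and for all states and inputs,
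\[
\dot S_{\omega_i}\le-\Delta\omega_i\,\Delta P_i^g-\phi_{\omega_i}(\Delta P_i^g).
\]

\subsection{Excitation Voltage Dynamics}
\noindent\textbf{C2:} For $i\in\N_G$, there is a positive semidefinite $C^1$ function $S_{E_i}$ of $\Delta E_{fi}$ such that, along \eqref{exc} and for all states and inputs,
\[
\dot S_{E_i}\le-\Delta E_{qi}\,\Delta E_{fi}-\phi_{E_i}(\Delta E_{fi}).
\]

As usual, a positive semidefinite function is nonnegative and vanishes at $0$. The functions $\phi_{\omega_i},\phi_{E_i}$ are continuous and positive definite. It is enough that C1 and C2 hold near the equilibrium values.

\section{Optimality and Stability}
The closed loop consists of \eqref{gen}, \eqref{bus} and \eqref{ctrl}. Put
\[
\xi=(\delta,\theta,E'_q,V),\qquad v=(\xi,\omega,P^g,E_f,\mu,z,\gamma).
\]
A \emph{state} is a vector $v$ that satisfies $V>0$, $\gamma\ge0$ and \eqref{reactive}. Balls and neighborhoods are taken in the set of states. By \eqref{active}, $\tilde\omega$ is a smooth function of $\xi$. A \emph{trajectory} is a locally absolutely continuous curve of states, defined for $t\ge0$, that satisfies the equations almost everywhere. An \emph{equilibrium} is a state whose constant curve, with angles taken modulo a common shift, is a trajectory. We fix an equilibrium $v^*$, whose uncontrollable outputs are those in \eqref{virtual}.

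\subsection{Optimality}
\begin{theorem}\label{thm:opt}
Suppose A1--A3 hold. At $v^*$:
\begin{enumerate}
\item The frequency is nominal: $\omega^*=0$ and $\tilde\omega^*=0$.
\item The slack $s:=b-GP^*$ satisfies $s\ge0$ and $s^T\gamma^*=0$.
\item $\mu^*=\mu_0\one$ and $\nabla f(P^*)+G^T\gamma^*=-\mu_0\one$ for some scalar $\mu_0$.
\item $P^*$ is the unique solution of \eqref{SFC}.
\end{enumerate}
\end{theorem}

These are assertions 1)--4) of \cite[Theorem 2]{Wang}, and Appendix~A proves them. We do not use its assertion 5), that $\mu^*$ is unique under strict feasibility. That assertion needs more, such as a generator strictly inside its limits. For example, take two generators with limits $[0,1]$, net demand $1$, $f_1'(P)=P$ and $f_2'(P)=P+2$. Then $P^*=(1,0)$, and every $\mu_0\in[-2,-1]$ is possible.

\subsection{Stability}
With $\mathrm j=\sqrt{-1}$ and each line counted once, the potential energy is
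\begin{align*}
U(\xi)={}&\sum_{\text{lines }ik}\frac{B_{ik}}2\big|V_ie^{\mathrm j\theta_i}-V_ke^{\mathrm j\theta_k}\big|^2-\sum_{i\in\N}q_i\ln V_i\\
&+\sum_{i\in\N_G}\bigg(\frac{|E'_{qi}e^{\mathrm j\delta_i}-V_ie^{\mathrm j\theta_i}|^2}{2x'_{di}}+\frac{(E'_{qi})^2}{2(x_{di}-x'_{di})}\bigg).
\end{align*}
Its shifted form is
\[
W_p(\xi)=U(\xi)-U(\xi^*)-\nabla U(\xi^*)^T\Delta\xi .
\]
Expanding the squares gives the function $W_p$ of \cite{Wang}, where the self-susceptance $B_{ii}$ includes $1/x'_{di}$ at a generator bus.

\noindent\textbf{A4:} The Hessian of $W_p$ at $\xi^*$ is positive definite (modulo the common angle shift).

Let $w=(P,\mu,z,\gamma)$, $K=\operatorname{diag}(K_P,K_\mu,K_z,K_\gamma)$ and $c_i=1/(T'_{d0i}(x_{di}-x'_{di}))$. Let $M,D,\tilde D$ be the diagonal matrices with entries $M_i,D_i,\tilde D_i$. The energy and the dissipation are
\begin{align}
W={}&\tfrac12\omega^TM\omega+W_p+\tfrac12\Delta w^TK^{-1}\Delta w\nonumber\\
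&+\textstyle\sum_{\N_{UG}}S_{\omega_i}+\sum_{\N_G}c_iS_{E_i},\label{W}\\
R={}&\omega^TD\omega+\tilde\omega^T\tilde D\tilde\omega+\Delta P^T\Delta\nabla f+|C^T\mu|^2+s^T\gamma\nonumber\\
&+\textstyle\sum_{\N_{UG}}\phi_{\omega_i}+\sum_{\N_G}c_i\big((\Delta E_{qi})^2+\phi_{E_i}\big).\label{R}
\end{align}
Both are continuous functions of the state. Every term of $R$ is nonnegative, and $\Delta P^T\Delta\nabla f\ge(\min_i\alpha_i)|\Delta P|^2$.

\begin{lemma}\label{lem:energy}
Suppose A1--A4, C1 and C2 hold at $v^*$. For all small $r>0$, the following hold on the compact ball $\B=\{v:|v-v^*|\le r\}$.
\begin{enumerate}
\item $\nabla^2U$ is positive definite, and $\nabla W_p=0$ only if $\xi=\xi^*$.
\item $W(v^*)=0$, and $W>0$ elsewhere.
\item $\dot W\le-R$ almost everywhere while a trajectory is in $\B$.
\end{enumerate}
\end{lemma}

The main result is \cite[Theorem 3]{Wang}.

\begin{theorem}\label{thm:main}
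Suppose A1--A4, C1 and C2 hold at an equilibrium $v^*$ of \eqref{gen}, \eqref{bus}, \eqref{ctrl}. Then $v^*$ is Lyapunov stable and has a neighborhood $\mathcal S$ such that every trajectory starting in $\mathcal S$ converges to a single equilibrium. The limit differs from $v^*$ at most in $(\mu,z,\gamma)$, so it has nominal frequency and solves \eqref{SFC}.
\end{theorem}

The proof is built on the signal
\begin{equation}\label{y}
y=(\omega,\ \Delta P,\ C^T\mu).
\end{equation}
The dissipation $R$ dominates $|y|^2$, and the equations for $\dot y$ contain no projection. We show that $R$ and $\dot y$ vanish together at some point of the closure of the orbit, and that such a point is an equilibrium. Appendices~B and~C contain the full proofs of Lemma~\ref{lem:energy} and Theorem~\ref{thm:main}.

\begin{remark}\label{rem:zero}
The condition on $\dot y$ cannot be dropped. Add the same nonzero constant to all $\mu_i^*$ and leave the rest of $v^*$ unchanged. At that state $\dot W=R=0$, but $\dot P\ne0$.
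\end{remark}

\begin{remark}
Like the statement in \cite{Wang}, Theorem~\ref{thm:main} concerns all trajectories and does not address their existence. They do exist when $h_i$ and $u_i^g$ are locally Lipschitz. Indeed, A4 and the implicit function theorem eliminate $V$ near $v^*$, and the remaining unprojected field extends to a globally Lipschitz one. The projection of a Lipschitz field on a closed convex polyhedron has a solution on $[0,\infty)$ from every initial point \cite[Proposition 2.2]{Cherukuri}. Step~1 of Appendix~C keeps that solution near $v^*$.
\end{remark}

\section{Implementation Based on Frequency Measurement}
This section is a supplement and is not needed for Theorem~\ref{thm:main}. To avoid using $\hat p$, \cite{Wang} also replaces \eqref{cmu} by
\begin{align}
K_\mu^{-1}\dot\mu={}&(M\dot\omega+D\omega)_c-CC^T\mu-Cz\nonumber\\
&-\tau\big(\mu+\nabla f(P)+G^T\gamma\big),\label{meas}
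\end{align}
where $\tau=\operatorname{diag}(\tau_i)$ and $0<\tau_i<4/l_i$.

\begin{theorem}\label{thm:meas}
Let $v^*$ be an equilibrium of the loop with \eqref{meas}. Suppose that A1--A4, C1 and C2 hold at $v^*$ and that no capacity limit is active there. Let $0\le\bar\beta_i<\sqrt{\tau_iD_i(4-\tau_il_i)}$. Then $v^*$ has a neighborhood $\mathcal S$ with the following property. Every trajectory that starts in $\mathcal S$ and satisfies
\begin{equation}\label{A5}
|\Delta P_{ei}(t)|\le\bar\beta_i|\omega_i(t)|,\qquad i\in\N_{CG},\ t\ge0,
\end{equation}
converges to an equilibrium with nominal frequency and optimal dispatch.
\end{theorem}

Condition \eqref{A5} follows from assumption A5 of \cite{Wang}. The corresponding result there, Theorem 5, is stated under strict feasibility. Its proof discards $\gamma$, however, and so treats the case of inactive limits, as we do. We make no claim about \eqref{meas} with active limits. Appendix~D gives the proof.

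\section{Conclusion}
We have proved the local convergence theorem of \cite{Wang}, under its assumptions and with a consistent reactive balance, from an energy inequality and one integration by parts. The discontinuity of the controller causes no difficulty, because the projection does not appear in $\dot y$. Whether the measurement-based controller converges when capacity limits are active is not settled here.

\appendix

\subsection{Proof of Theorem \ref{thm:opt}}
\begin{proof}
The angle differences are constant, so all frequencies equal one number $\omega_0$. Summing \eqref{cmu} gives $\one^TP^*=\one^T\hat p$. Summing \eqref{swing} and \eqref{active} and using \eqref{virtual} then gives $\omega_0(\sum D_i+\sum\tilde D_i)=0$, which proves 1).

By \eqref{cg} and \eqref{comp} we have $\nu^*=s$, which proves 2). Assertion 3) follows from \eqref{cz}, A1 and \eqref{cP}. Finally, $P^*$ is feasible, and for any feasible $P$, assertions 2) and 3) give
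\[
\nabla f(P^*)^T(P-P^*)=\gamma^{*T}(b-GP)\ge0.
\]
Strict convexity of $f$ yields 4).
\end{proof}

\subsection{Proof of Lemma \ref{lem:energy}}
\begin{proof}
Choose $r<\min_iV_i^*$ so small that $\nabla^2U>0$ for $|\Delta\xi|\le r$, and that C1 and C2 hold on a neighborhood of $\B$. Then $W_p$ is strictly convex for $|\Delta\xi|\le r$ and has its minimum $0$ at $\xi^*$. This proves 1).

Suppose $S_{\omega_i}$ vanished at some $\Delta P_i^g\ne0$. That point would be a minimum, so $S_{\omega_i}'=0$ there, and C1 with $\Delta\omega_i=0$ would give $0\le-\phi_{\omega_i}<0$. Hence $S_{\omega_i}$ is positive definite, and so is $S_{E_i}$ by the same argument. This proves 2).

For 3), differentiation of $U$ gives
\begin{align*}
\partial_{\delta_i}U&=P_{ei},&\partial_{\theta_i}U&=\textstyle\sum_jP_{ij}-P_{ei},\\
\partial_{E'_{qi}}U&=\frac{E_{qi}}{x_{di}-x'_{di}},&V_i\partial_{V_i}U&=Q_{ei}+\textstyle\sum_jQ_{ij}-q_i.
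\end{align*}
Since $\nabla W_p=\Delta\nabla U$, equations \eqref{bus} show that at every state
\begin{equation}\label{grad}
\nabla W_p=\Big(\Delta P_e,\ -\tilde D\tilde\omega,\ \Big(\frac{\Delta E_{qi}}{x_{di}-x'_{di}}\Big)_i,\ 0\Big).
\end{equation}
Using \eqref{gen}, $P^{g*}=P_e^*$ and $E_f^*=E_q^*$, we obtain
\begin{align}
\tfrac{d}{dt}\big(\tfrac12\omega^TM\omega+W_p\big)={}&\omega^T\Delta P^g-\omega^TD\omega-\tilde\omega^T\tilde D\tilde\omega\nonumber\\
&+\textstyle\sum_ic_i\Delta E_{qi}(\Delta E_{fi}-\Delta E_{qi}).\label{plant}
\end{align}

Next, subtract the equilibrium equations from \eqref{ctrl}:
\begin{equation}\label{inc}
K^{-1}\dot w=\begin{bmatrix}-\omega_c-\Delta\nabla f-\Delta\mu-G^T\Delta\gamma\\ \Delta P-CC^T\Delta\mu-C\Delta z\\ C^T\Delta\mu\\ G\Delta P+\Delta\nu\end{bmatrix}.
\end{equation}
Multiply by $\Delta w^T$. The terms that couple different blocks of $w$ cancel in pairs. Also $C^T\Delta\mu=C^T\mu$, and \eqref{comp} with $\nu^*=s$ gives $\Delta\gamma^T\Delta\nu=-s^T\gamma-\gamma^{*T}\nu\le-s^T\gamma$. Hence
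\begin{equation}\label{cont}
\Delta w^TK^{-1}\dot w\le-\omega_c^T\Delta P-\Delta P^T\Delta\nabla f-|C^T\mu|^2-s^T\gamma.
\end{equation}
Add \eqref{plant}, \eqref{cont}, the inequalities C1, and $c_i$ times the inequalities C2. The products $\omega_i\Delta P_i^g$ and $\Delta E_{qi}\Delta E_{fi}$ cancel, leaving $\dot W\le-R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Step 1: The trajectory stays in $\B$.}
Let $m>0$ be the minimum of $W$ over the states with $|v-v^*|=r$, and put $\mathcal S=\{v\in\B:W(v)<m\}$. By Lemma~\ref{lem:energy}, a trajectory starting in $\mathcal S$ never reaches that sphere, and
\begin{equation}\label{int}
\int_0^\infty R(v(t))\,dt\le m.
\end{equation}
Since $r$ can be arbitrarily small, $v^*$ is Lyapunov stable.

All right-hand sides are bounded on $\B$. Differentiating $\nabla_VU=0$ in time shows that $\dot V$ is bounded too, because $\nabla^2_{VV}U>0$ on the compact set $\B$. Thus $v(t)$ is Lipschitz.

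\emph{Step 2: Integration by parts.}
By \eqref{swing}, \eqref{cP} and \eqref{cmu}, the signal \eqref{y} satisfies $\dot y=F(v)$ for a $C^1$ function $F$. Hence $y$ and $\dot y$ are bounded, and $\dot y$ is Lipschitz. Moreover, $|y|^2$ is at most a constant times $R$, so $y\in L^2(0,\infty)$ by \eqref{int}. The Cauchy--Schwarz inequality gives, as $T\to\infty$,
\[
\int_0^T|\dot y|^2\,dt=\big[y^T\dot y\big]_0^T-\int_0^Ty^T\ddot y\,dt=O(\sqrt T).
\]
Together with \eqref{int}, this shows that the mean of $R+|F|^2$ over $[0,T]$ tends to $0$. This continuous nonnegative function therefore vanishes at some point $\hat v$ of the compact closure of the orbit.

\emph{Step 3: The point $\hat v$ is an equilibrium.}
In this step everything is evaluated at $\hat v$, and a dot denotes the corresponding right-hand side. From $R=0$,
\[
\omega,\ \ \tilde\omega,\ \ \Delta P^g,\ \ \Delta E_q,\ \ \Delta E_f,\ \ C^T\mu,\ \ s^T\gamma
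\]
all vanish. From $F=0$, so do $\dot\omega$, $\dot P$ and $C^T\dot\mu$.

Now \eqref{swing} gives $\Delta P_e=0$. Then $\nabla W_p=0$ by \eqref{grad}, and so $\xi=\xi^*$. Thus $\hat v$ agrees with $v^*$ outside $(\mu,z,\gamma)$. As $\dot P=0$, only the last three equations of \eqref{ctrl} remain to be checked:
\begin{itemize}
\item $\dot z=K_zC^T\mu=0$.
\item $\dot\gamma=K_\gamma[-s]^+_\gamma=0$, because $s,\gamma\ge0$ and $s^T\gamma=0$.
\item $K_\mu^{-1}\dot\mu=-C\Delta z$ by \eqref{inc}. Hence $\dot\mu^TK_\mu^{-1}\dot\mu=-(C^T\dot\mu)^T\Delta z=0$, and $\dot\mu=0$.
\end{itemize}

\emph{Step 4: The trajectory converges to $\hat v$.}
Let $\hat W$ be \eqref{W} with $w-\hat w$ in place of $\Delta w$. Conditions \eqref{virtual}, A4, C1 and C2 do not involve $(\mu^*,z^*,\gamma^*)$. So the proof of Lemma~\ref{lem:energy} applies to $\hat v$ and $\hat W$ on the same set $\B$. That is, $\hat W$ is positive on $\B$ except at $\hat v$, and $\hat W(v(t))$ is nonincreasing. Its infimum is $0$, because $\hat v$ lies in the closure of the orbit. Hence $\hat W(v(t))\to0$, and compactness of $\B$ gives $v(t)\to\hat v$.
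\end{proof}

\subsection{Proof of Theorem \ref{thm:meas}}
\begin{proof}
At $v^*$ all frequencies equal some $\omega_0$. Summing \eqref{meas} and using \eqref{cP} gives $\omega_0\sum_{\N_{CG}}(D_i+\tau_i)=0$. So $\omega_0=0$, and $v^*$ is also an equilibrium of \eqref{ctrl} with $\hat p=P^*$. This choice satisfies \eqref{virtual} by the power balance. All entries of $s$ are positive, so $\gamma^*=0$. By \eqref{swing}, equation \eqref{meas} is \eqref{cmu} with the extra term
\[
e=-(\Delta P_e)_c-\tau(\Delta\mu+\Delta\nabla f+G^T\gamma).
\]
Hence $\dot W\le-R+\Delta\mu^Te$.

The bound on $\bar\beta_i$ lets us choose $\kappa\in(0,1)$ with
\[
\bar\beta_i^2/(4D_i)+\tau_i^2l_i/4\le\kappa\tau_i\quad\text{for all }i\in\N_{CG}.
\]
Young's inequality, \eqref{A5} and $(\Delta f_i')^2\le l_i\Delta P_i^g\Delta f_i'$ give
\[
\Delta\mu_ie_i\le\kappa\big(D_i\omega_i^2+\Delta P_i^g\Delta f_i'\big)+\tau_i|\Delta\mu_i|(\gamma_i^-+\gamma_i^+).
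\]
Take $r$ so small that $r\max_i\tau_i\le\kappa\min_ks_k$. Then $\Delta\mu^Te\le\kappa R$, and so $\dot W\le-(1-\kappa)R$ in $\B$.

Steps 1 and 2 of Appendix~C now apply, with $m/(1-\kappa)$ in \eqref{int}. In Step~3, $s^T\gamma=0$ gives $\hat\gamma=0$, and $\dot P=0$ then gives $\hat\mu=\mu^*$. So $e=0$ at $\hat v$, and the rest of that step is unchanged. Since $\hat v$ differs from $v^*$ only in $z$, the bound on $\Delta\mu^Te$ also serves for $\hat W$, and Step~4 applies.
\end{proof}

\subsection{The Sign in the Reactive Balance}
Suppose \eqref{reactive} is replaced by the printed equation $q_i=Q_{ei}-\sum_jQ_{ij}$. Join two identical controllable generators by one line, with
\begin{gather*}
B_{12}=\tfrac38,\quad x_{di}=2,\quad x'_{di}=T'_{d0i}=1,\\
p=q=\hat p=0,\quad h_i=2-E_{fi}-E_{qi},
\end{gather*}
costs $f_i(P)=P^2/2$ and limits $[-1,1]$. The state with all voltages equal to $1$ and all other variables equal to $0$ is an equilibrium. It satisfies A1--A4 and C2, with $S_{E_i}=\frac12(\Delta E_{fi})^2$, and C1 is vacuous.

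Keep the other variables at $0$ and set
\[
E'_{qi}=1\pm\sigma,\qquad V_i=1\pm4\sigma,\qquad E_{fi}=1\pm\rho,
\]
with the upper sign for $i=1$ and the lower sign for $i=2$. The printed balance holds identically, and the closed loop reduces exactly to
\[
\dot\sigma=2\sigma+\rho,\qquad\dot\rho=2\sigma-\rho.
\]
This system has the eigenvalue $(1+\sqrt{17})/2>0$. So there are solutions that start arbitrarily close to the equilibrium and grow exponentially until a bus voltage reaches zero.

\end{document}
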